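\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\pt{\partial}\def\Om{\Omega}\def\om{\omega}\def\al{\alpha}\def\be{\beta}
\def\la{\lambda}\def\La{\Lambda}\def\de{\delta}\def\e{\varepsilon}\def\si{\sigma}
\def\A{\mathcal A}\def\E{\mathcal E}\def\R{\mathbb R}\def\D{\mathbb D}
\def\go{\rightsquigarrow}\def\wt{\widetilde}

\begin{document}

\title{Exact controllability to separable solutions of porous medium equations with non-integer exponent by finitely many controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

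\begin{abstract}
In this paper, we study the equation $\pt_tu-\Delta(|u|^{m-1}u)=\sum_ih_i(t)\chi_i(x)$ with homogeneous Dirichlet conditions on a bounded smooth domain of $\R^N$, where $m>1$ is not an integer. Its linearization at a positive separable solution is fully degenerate at the boundary, with exponent $1-1/m\in(0,1)$. For $N\ge2$, neither this linear equation nor the heat equation is null controllable by finitely many scalar controls. We show that the nonlinearity removes this obstruction. We construct $N+2$ smooth functions $\chi_i$, supported in any prescribed nonempty open set, with the following property. In any time $T>0$, controls $h_i\in L^1(0,T)$ steer every initial state in $H^{-1}$ exactly to any nonzero multiple of the positive separable profile, and arbitrarily close to any state in $L^{m+1}$. The solutions are allowed to change sign. The proof combines a Carleman estimate for the degenerate linearization, short nonlinear pulses, and oscillating self-similar solutions.
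\end{abstract}

\section{Introduction}

The control of parabolic equations by finitely many actuators, whose shapes are fixed and whose intensities depend on time, goes back to the moment method of the 1970s \cite{FR}. In one space dimension, a single suitable actuator gives null controllability of the heat equation. In dimension $N\ge2$, null controllability holds when the control is an arbitrary function on an open set \cite{FI,LR}, but it fails for every finite family of actuators, because the eigenvalues are too dense \cite{AI}. For nonlinear equations, the method of Agrachev and Sarychev gives approximate controllability by finitely many actuators; see, for instance, \cite{AS,BDP,GHM}. Exact results, such as those of \cite{ACU,DPU} for bilinear controls, rely on a controllable linearization, and their applications are one-dimensional or radial.

Degenerate parabolic equations have been studied mainly with distributed controls. Degeneracy in the direction normal to the boundary is treated in \cite{CMV}. Yang, Gu and Zhou \cite{YGZ} proved null controllability for the fully degenerate operator $\pt_t-\operatorname{div}(x_2^\al\nabla)$ on the square when $0<\al<1$. Small-time null controllability from interior sets fails when $1\le\al<2$ \cite{YGSZ}, and Liu and Wu \cite{LW} obtained sharp spectral inequalities on general domains. The interval $0<\al<1$ is exactly the set of exponents that arise when the porous medium equation is linearized at its positive separable solutions. This observation is our starting point. For nonlinear diffusion itself, we refer to \cite{Be} for local results in the nondegenerate case, and to \cite{CDDM,Ge} for one-dimensional problems. D\'iaz and Ramos \cite{DR} showed that approximate controllability fails for fast diffusion.

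However, we know of no result in which finitely many fixed actuators steer all data of a parabolic equation in dimension $N\ge2$ exactly onto a nonzero trajectory. We prove such a result for
\begin{equation}\label{eq}
\begin{cases}
\pt_tu-\Delta u^m=\displaystyle\sum_{i=0}^{N+1}h_i(t)\chi_i(x)&\text{in }Q=\Om\times(0,T),\\
u=0&\text{on }\pt\Om\times(0,T),\\
u(0)=u^0&\text{in }\Om.
\end{cases}
\end{equation}
Here $\Om\subset\R^N$, $N\ge1$, is a bounded connected open set with smooth boundary, $m>1$, and $r^m$ stands for $|r|^{m-1}r$. The actuators $\chi_i$ are the smooth functions defined in \eqref{act}. They are supported in a given nonempty open set $\om\subset\Om$, and they depend only on $\Om$, $\om$ and $m$.

Let $U$ be the positive solution of
\begin{equation}\label{U}
-\Delta U^m=U\ \text{ in }\Om,\qquad U=0\ \text{ on }\pt\Om.
\end{equation}
The functions $b(t)U(x)$ with $b'=-b^m$ solve the uncontrolled equation. We call them the separable solutions. They describe the large-time behavior of all nontrivial nonnegative solutions \cite{AP}.

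Assume that $m$ is not an integer. We show that for every $T>0$, every $u^0\in H^{-1}(\Om)$ and every $b_1\ne0$, some $h\in L^1(0,T;\R^{N+2})$ gives $u(T)=b_1U$. The same actuators give approximate controllability in $L^{m+1}(\Om)$. No sign constraint is imposed on $u$. For $N\ge2$, the exact statement is false for the heat equation and for the linearization of \eqref{eq}, whatever finite family of actuators is used.

The mechanism is as follows. The actuators have the form $\chi_i=Ug_i$. A fast control moves the state from $U$ to $U(1+\si\cdot g)$, where $\si\in\R^{N+2}$ is small, and undoes this move after a very short time $\tau$. The net effect is about $\tau\Delta[U^m((1+\si\cdot g)^m-1)]$. These functions span an infinite-dimensional space because $m$ is not an integer. But $\tau$ must be positive, and convexity tends to produce a one-sided drift, as in the quadratic obstructions of \cite{BM}. We remove the drift by letting $g$ take its values on a sphere through the origin. Then $(1+\si\cdot g)^m$ solves an elliptic equation in the control parameter $\si$, and Harnack's inequality shows that opposite directions are available at comparable cost. A spectral inequality bounds this cost, and the condition $\al<1$ lets dissipation overcome it.

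Section \ref{S2} introduces mild solutions, the linearized operator and the actuators. Section \ref{S3} contains the Carleman estimate and the local exact controllability. Section \ref{S4} removes the smallness condition on the data.

Our main results are Lemma \ref{pulse} and Theorems \ref{local}, \ref{approx} and \ref{main}.

\section{Preliminaries}\label{S2}

We write $c$ and $C$ for positive constants that may change from line to line, and $A\asymp B$ when $cB\le A\le CB$. We set
\[
\al=1-\frac1m,\qquad q=\frac{m+1}m,\qquad d(x)=\operatorname{dist}(x,\pt\Om).
\]

\subsection{Mild solution}

Let $H=H^{-1}(\Om)$, and let $G:H\to H^1_0(\Om)$ be the inverse of $-\Delta$. We equip $H$ with the inner product $(u,v)=\langle u,Gv\rangle$. Norms and inner products without a subscript are those of $H$. For $f\in L^1(0,T;H)$ and $Z\in L^q(Q)$, consider the Dirichlet problem for
\begin{equation}\label{gen}
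\pt_tu-\Delta u^m=f+\Delta Z,\qquad u(0)=u^0\in H.
\end{equation}

\begin{definition}
A mild solution of \eqref{gen} is a function $u\in L^{m+1}(Q)$ such that
\begin{equation}\label{mild}
Gu(t)=Gu^0+\int_0^t(Gf-u^m-Z)\,dt'\quad\text{for a.e. }t\in(0,T).
\end{equation}
\end{definition}

The following facts belong to the theory of monotone operators in the triple $V=L^{m+1}(\Om)\subset H\subset V'$; see \cite[Chapter 2]{Li} and \cite{Br}.

\begin{proposition}
Problem \eqref{gen} has a unique mild solution, and $u\in C([0,T];H)$. If $\wt u$ corresponds to $\wt f$ and $\wt Z$, then $y=u-\wt u$ and $z=u^m-\wt u^m$ satisfy
\begin{equation}\label{energy}
\frac12\frac d{dt}\|y\|^2+\int_\Om zy=(f-\wt f,y)-\int_\Om(Z-\wt Z)y.
\end{equation}
For $f=Z=0$, the solution operators $S(t)$ are contractions of $H$, and
\begin{equation}\label{evi}
\|S(t)u\|_{L^{m+1}}^{m+1}\le\|v\|_{L^{m+1}}^{m+1}+\frac{m+1}{2t}\|u-v\|^2\qquad(u\in H,\ v\in V,\ t>0).
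\end{equation}
\end{proposition}

We shall often use the pointwise relation
\begin{equation}\label{quot}
z/y\asymp|\wt u|^{m-1}+|y|^{m-1}\qquad(y\ne0).
\end{equation}
Suppose that $Z=\wt Z$, and put $M=\|y(0)\|+\|f-\wt f\|_{L^1(0,T;H)}$. Then \eqref{energy}, \eqref{quot} and H\"older's inequality give
\begin{gather}
\max_{[0,T]}\|y\|\le M,\qquad\iint_Qzy\le2M^2,\label{stab}\\
\Big(\iint_Q|z|\Big)^2\le C\Big(\iint_Qzy\Big)\Big(\iint_Q|\wt u|^{m-1}+T^{\frac2{m+1}}M^{\frac{2(m-1)}{m+1}}\Big).\label{flux}
\end{gather}

\begin{lemma}\label{weak}
If $u_n^0\rightharpoonup u^0$ weakly in $H$, then $S(t)u_n^0\to S(t)u^0$ strongly in $H$ for every $t>0$.
\end{lemma}

\begin{proof}
The functions $u_n=S(\cdot)u_n^0$ are bounded in $L^{m+1}(0,T;V)$, and $\pt_tu_n$ is bounded in $L^q(0,T;V')$. By the Aubin--Lions lemma, a subsequence converges in $H$ at almost every time. By \eqref{quot} and \eqref{stab}, it converges in $C([t,T];H)\cap L^{m+1}(\Om\times(t,T))$ for every $t>0$. The limit $u$ belongs to $L^{m+1}(Q)$. Since $u_n^m$ is bounded in $L^q(Q)$, we have $u_n^m\to u^m$ in $L^1(Q)$. Hence $u$ satisfies \eqref{mild}, and uniqueness gives the result.
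\end{proof}

\subsection{The linearized operator}

Problem \eqref{U} has a unique positive solution, and $U^m\asymp d$ \cite{AP}. By elliptic regularity, $U$ is real analytic in $\Om$. Set
\[
w=mU^{m-1}\asymp d^\al,\qquad\A y=-\Delta(wy).
\]
The linearization at a positive separable solution $b(t)U$ is $\pt_t+b^{m-1}\A$.

We use Hardy's inequality $\|v/d\|_{L^r}\le C\|\nabla v\|_{L^r}$, valid for $v\in W_0^{1,r}(\Om)$ and $1<r<\infty$. It shows that $H_0^1(\Om)$ is compactly embedded in $L^2(\Om;w^{-1}dx)$. Hence $H_0^1(\Om)$ has an orthonormal basis $(\phi_j)$ with $-w\Delta\phi_j=\la_j\phi_j$ and $0<\la_1\le\la_2\le\dots\to\infty$. The functions $e_j=-\Delta\phi_j$ form an orthonormal basis of $H$, and $\A e_j=\la_je_j$. For $y\in L^2(\Om)$, we have
\begin{equation}\label{bessel}
\int_\Om wye_j=\la_j(y,e_j),\qquad\sum_j\la_j(y,e_j)^2\le\int_\Om wy^2,
\end{equation}
where the second relation is Bessel's inequality. Let $\E_\La=\operatorname{span}\{e_j:\la_j\le\La\}$, and let $\mathsf P_\La$ be the orthogonal projection of $H$ onto $\E_\La$.

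After a translation, we may assume that $0\in\om$. We write $\D_r\subset\mathbb C^N$ for the polydisc with center $0$ and radius $r$.

\begin{lemma}\label{eig}
There are $p\ge1$ and $R_0>0$ such that, for all $\La\ge1$ and $\psi\in\E_\La$,
\begin{equation}\label{sup}
|\psi|\le C\La^p\|\psi\|\,U\ \text{ in }\Om,\qquad\dim\E_\La\le C\La^p.
\end{equation}
Moreover, $U^m$, $w$ and $\psi$ have bounded holomorphic extensions to $\D_{R_0}$, and
\begin{equation}\label{hol}
\sup_{\D_{R_0}}|\psi|\le Ce^{C\sqrt\La}\|\psi\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal Tv=G(v/w)$. By Hardy's inequality and elliptic regularity, $\mathcal T$ maps $W_0^{1,r}$ boundedly into $W^{2,r}\cap W_0^{1,r}$. By Sobolev's embedding, some power $\mathcal T^k$ maps $H_0^1$ into $W^{1,\infty}$. Now
\[
w\psi=\mathcal T^k(w\A^k\psi),\qquad\|\nabla(w\A^k\psi)\|_{L^2}=\|\A^{k+1}\psi\|\le\La^{k+1}\|\psi\|.
\]
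Therefore $|\psi|\le C\La^{k+1}\|\psi\|\,d/w$, and $d/w\asymp U$. Taking the supremum over $\|\psi\|=1$ gives $\sum_{\la_j\le\La}e_j(x)^2\le C\La^{2k+2}$. Multiplying by $w$ and integrating, we obtain \eqref{sup} with $p=2k+2$.

The function $\Phi(x,r)=\sum_j(\psi,e_j)w(x)e_j(x)\cosh(\sqrt{\la_j}\,r)$ solves $\pt_r^2\Phi+w\Delta\Phi=0$. It is bounded by $C\La^pe^{\sqrt\La}\|\psi\|$ for $|r|<1$. Near the origin, this equation is elliptic, with analytic coefficients independent of $\La$. The interior analytic estimates \cite{MN} give \eqref{hol}.
\end{proof}

The next obstruction is classical \cite{AI}. We include it for comparison with our results.

\begin{proposition}\label{muntz}
Let $N\ge2$, $T>0$ and $f_1,\dots,f_n\in H$. Then $\pt_ty+\A y=\sum_ih_i(t)f_i$ is not null controllable at time $T$ with $h\in L^1(0,T;\R^n)$. The same holds with $-\Delta$ in place of $\A$.
\end{proposition}

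\begin{proof}
Suppose that $h^k$ steers $e_k$ to zero for every $k$. The functions $F_k(\la)=\int_0^Th^k(t)e^{-\la(T-t)}dt$ are bounded and holomorphic for $\operatorname{Re}\la>0$. With $v_j=((f_i,e_j))_{i\le n}$, they satisfy
\[
v_j\cdot F_k(\la_j)=-\de_{jk}e^{-\la_kT}.
\]
In particular, every eigenvalue has multiplicity at most $n$. Choose a maximal family $F_{k_1},\dots,F_{k_r}$ that is independent over the meromorphic functions, and a minor $D\not\equiv0$ of order $r$ of this family. For any other $k$, Cramer's rule writes $DF_k$ as a combination of the $F_{k_l}$ with holomorphic coefficients. Evaluating at $\la_k$ and multiplying by $v_k$ gives $D(\la_k)=0$. Blaschke's condition yields $\sum_k\la_k^{-1}<\infty$. This is impossible, since $w$ is bounded and the min--max principle gives $\la_k\le Ck^{2/N}$. The proof also applies with $w=1$.
\end{proof}

\subsection{The actuators}

Fix $0<r_0\le\min\{1/4,R_0/8\}$ with $\overline B_{2r_0}\subset\om$, and put $\om_0=B_{r_0}$. Choose $\kappa\in C_0^\infty(B_{2r_0})$ such that $0\le\kappa\le1/2$, $\kappa=1/2$ on $\om_0$, and $\kappa^m$ is smooth. Define
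\begin{equation}\label{act}
g_0=\kappa,\quad g_i=\kappa x_i\ \ (1\le i\le N),\quad g_{N+1}=1-\sqrt{1-\kappa^2(1+|x|^2)},\qquad\chi_i=Ug_i.
\end{equation}
Then $\chi_i\in C_0^\infty(\om)$, and $g=(g_0,\dots,g_{N+1})$ satisfies
\begin{equation}\label{sphere}
|g|^2=2g_{N+1}\le\tfrac12.
\end{equation}
For $\si\in\R^{N+2}$ with $|\si|\le1$, set
\[
W(\si)=U^m\big((1+\si\cdot g)^m-1\big)\in C_0^\infty(\om).
\]
The map $W$ extends to a bounded holomorphic map from the unit ball of $\mathbb C^{N+2}$ into $H_0^1(\Om;\mathbb C)$.

\section{Carleman estimate and local controllability}\label{S3}

In this section, we first prove a spectral inequality for $\A$. We then use it to control the low frequencies with pulses.

By \cite[Lemma 1.1]{FI}, there is a function in $C^\infty(\overline\Om)$ that is positive in $\Om$, vanishes on $\pt\Om$, and has no critical point in $\overline\Om\setminus\om_0$. It is comparable to the distance to $\pt\Om$, and from now on $d$ denotes this function. We take the exponent used in \cite{YGZ},
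\[
\be=\frac{3-\al}2,\qquad\text{so that}\quad1<\be<2-\al\quad\text{and}\quad3\be\ge4-2\al.
\]
For $\mu,s\ge1$, define
\[
\eta(r)=\int_0^rt^{\be-1}e^{\mu t}dt,\qquad\xi=s\eta(d),\qquad a=s\eta''(d)|\nabla d|^2.
\]
Let $v\in C_0^\infty(\Om)$ and $z=e^\xi v$. Then $-e^\xi\Delta v=P_1z+P_2z+Kz$, where
\[
P_1z=2\nabla\xi\cdot\nabla z+2az,\qquad P_2z=-\Delta z-|\nabla\xi|^2z,\qquad Kz=(\Delta\xi-2a)z.
\]

\subsection{Computation of the inner product}

Since $z$ has compact support, integration by parts produces no boundary term, and
\begin{equation}\label{ip}
\begin{split}
\int_\Om P_1z\,P_2z={}&\int_\Om\big[2D^2\xi(\nabla z,\nabla z)+(2a-\Delta\xi)|\nabla z|^2\big]\\
&+\int_\Om\big[2D^2\xi(\nabla\xi,\nabla\xi)-(2a-\Delta\xi)|\nabla\xi|^2\big]z^2+2\int_\Om z\nabla a\cdot\nabla z.
\end{split}
\end{equation}

\subsection{Estimates}

(1) We have
\[
D^2\xi=s\eta''\nabla d\otimes\nabla d+s\eta'D^2d,\qquad2a-\Delta\xi=a-s\eta'\Delta d,\qquad\eta''\ge\mu\eta'.
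\]
Thus the two brackets in \eqref{ip} are bounded below, respectively, by
\[
s\eta''\big(|\nabla d|^2-C/\mu\big)|\nabla z|^2\quad\text{and}\quad s^3\eta''(\eta')^2\big(|\nabla d|^4-C/\mu\big),
\]
where $C$ depends only on $d$. We fix $\mu$ so large that both expressions in large parentheses are bounded below by a positive constant on $\overline\Om\setminus\om_0$.

(2) Now $\xi\asymp sd^\be$, $s\eta'\asymp\xi/d$ and $s\eta''\asymp\xi/d^2$. With $I=\xi d^{-2}|\nabla z|^2+\xi^3d^{-4}z^2$, the sum of the first two integrals in \eqref{ip} is therefore at least $c\int_\Om I-C\int_{\om_0}I$.

(3) Since $|\nabla a|\le C\xi d^{-3}$ and $|Kz|\le C\xi d^{-2}|z|$, we have $|z\nabla a\cdot\nabla z|+|Kz|^2\le CI/\xi$. Also $P_1z\,P_2z\le|e^\xi\Delta v|^2+|Kz|^2$. The error terms can thus be absorbed if $\xi$ is large on the support of $v$. We have obtained the following estimate.

\begin{theorem}\label{carl}
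There are $M_0,C>0$ such that, for all $s\ge1$ and all $v\in C_0^\infty(\Om)$ supported in $\{\xi\ge M_0\}$,
\[
\int_\Om\xi^3d^{-4}v^2e^{2\xi}\le C\int_\Om|\Delta v|^2e^{2\xi}+Ce^{Cs}\|v\|_{H^1(\om_0)}^2.
\]
\end{theorem}

Fix $\theta$ with $\be/(2-\al)<\theta<1$; note that $\theta>1/2$. The operator $\A$ is not of the form treated in \cite{LW}, but we cut off the same boundary layer as in that paper.

\begin{corollary}\label{spec}
For all sufficiently large $\La$ and all $\psi\in\E_\La$, we have $\|\psi\|\le e^{\La^\theta}\|\psi\|_{L^2(\om_0)}$.
\end{corollary}

\begin{proof}
Let $\|\psi\|=1$, and put $v_k=w(2\La)^{-k}\A^k\psi$ for $k\ge0$. Then
\[
-w\Delta v_k=2\La v_{k+1},\qquad\|\nabla v_k\|_{L^2}\le2^{-k}\La.
\]

{\it Step 1.} The boundary layer.

We have $\int_\Om v_0^2/w\ge\la_1$ and $\|\nabla v_0\|_{L^2}^2\le\La\int_\Om v_0^2/w$. Hardy's inequality gives $\int_{\{d<3\ell\}}v_0^2/w\le C\ell^{2-\al}\|\nabla v_0\|_{L^2}^2$. Taking $\ell=c_0\La^{-1/(2-\al)}$ with $c_0$ small, we obtain
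\begin{equation}\label{layer}
\int_{\{d\ge3\ell\}}v_0^2/w\ge\la_1/2.
\end{equation}

{\it Step 2.} Application of the Carleman estimate.

Take $s=\ell^{-\be}\log^2\La$. On $\{d\ge\ell\}$ we have $\xi\ge c(d/\ell)^\be\log^2\La\ge M_0$, and
\begin{equation}\label{pot}
\frac{\La^2w^{-2}}{\xi^3d^{-4}}\le\frac{C\La^2\ell^{4-2\al}}{\log^6\La}\Big(\frac d\ell\Big)^{4-2\al-3\be}\le\frac C{\log^6\La}.
\end{equation}
Let $\zeta$ be a fixed smooth cutoff of the variable $d/\ell$, equal to $0$ for $d\le\ell$ and to $1$ for $d\ge2\ell$. Apply Theorem \ref{carl} to $\zeta v_k$ and sum over $k$. By \eqref{pot}, the terms $\zeta\Delta v_k=-2\La\zeta v_{k+1}/w$ are absorbed by the left-hand side. The commutators are supported in $\{d\le2\ell\}$. Using \eqref{layer}, we find
\[
ce^{2s\eta(3\ell)}\le C\La^2\ell^{-4}e^{2s\eta(2\ell)}+Ce^{Cs}\sum_{k\ge0}\|v_k\|_{H^1(\om_0)}^2.
\]
Since $s\eta(3\ell)-s\eta(2\ell)\ge\log^2\La$, the first term on the right is absorbed for large $\La$. So are the terms with $k>C_1s$, if $C_1$ is large. Hence $\|v_k\|_{H^1(\om_0)}\ge e^{-Cs}$ for some $k\le C_1s$.

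{\it Step 3.} Return to $\psi$.

We have $v_k=(2\La)^{-k}(-w\Delta)^k(w\psi)$. Cauchy's estimates on $k+1$ nested polydiscs give
\[
\|v_k\|_{H^1(\om_0)}\le(C(k+1))^{2k+1}\sup_{\D_{2r_0}}|\psi|.
\]
Thus $\sup_{\D_{2r_0}}|\psi|\ge e^{-Cs\log s}$. Propagation of smallness for holomorphic functions (see \cite{Ve}) provides $\vartheta\in(0,1)$ such that
\[
\sup_{\D_{2r_0}}|\psi|\le C\|\psi\|_{L^2(\om_0)}^{\vartheta}\sup_{\D_{R_0}}|\psi|^{1-\vartheta}.
\]
The result follows from \eqref{hol}, because $s\log s+\sqrt\La=o(\La^\theta)$.
\end{proof}

\subsection{Controllability}

In this subsection, $m$ is not an integer. The essential point in the next lemma is that the coefficients $\tau_i$ are nonnegative, since they will determine the durations of the pulses.

\begin{lemma}\label{pulse}
Let $\La$ be sufficiently large, and let $\de=\La^{-p-1}$. Every $y\in\E_\La$ can be written as
\[
y=\sum_{i=1}^n\tau_i\,\mathsf P_\La\Delta W(\si_i),
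\]
where $n\le C\La^p$, $|\si_i|\le\de$, $\tau_i\ge0$ and $\sum_i\tau_i\le e^{C\La^\theta\log\La}\|y\|$.
\end{lemma}

\begin{proof}
Let $\psi\in\E_\La$ with $\|\psi\|=1$, and set
\[
F(\si)=(\Delta W(\si),\psi)=-\int_\Om\psi\,W(\si).
\]
The function $F$ is holomorphic in the unit ball of $\mathbb C^{N+2}$, it is bounded there independently of $\psi$ and $\La$, and $F(0)=0$. Put $k=\lceil4\La^\theta\rceil$. We proceed in four steps.

{\it Step 1.} A Taylor coefficient of $F$ of order $k$ is not too small.

Let $\Psi=\psi U^m$. By \eqref{hol}, $|\Psi|\le e^{\La^\theta}$ on $\D_{R_0}$. Hence its Taylor polynomial $\Psi_k$ of degree $k$ satisfies $|\Psi-\Psi_k|\le4^{-k}e^{\La^\theta}$ on $B_{2r_0}$, and the moduli of its coefficients have sum at most $C^k$. Recall that $0\le2\kappa\le1$, with $2\kappa=1$ on $\om_0$. Corollary \ref{spec} gives
\[
\int_\Om(2\kappa)^k\Psi\Psi_k\ge\int_{\om_0}\Psi^2-C4^{-k}e^{2\La^\theta}\ge e^{-3\La^\theta}.
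\]
Therefore $|\int_\Om\Psi\kappa^kx^\nu|\ge C^{-k}$ for some multi-index $\nu$ with $|\nu|\le k$. Write $\si=(\si^0,\dots,\si^{N+1})$. The coefficient of $(\si^0)^{k-|\nu|}(\si^1)^{\nu_1}\cdots(\si^N)^{\nu_N}$ in $F$ is
\[
-\binom mk\frac{k!}{(k-|\nu|)!\,\nu!}\int_\Om\Psi\kappa^kx^\nu.
\]
Since $m$ is not an integer, $|\binom mk|\ge ck^{-m-1}$. This coefficient thus has modulus at least $C^{-k}$.

{\it Step 2.} A lower bound for $|F|$.

If a polynomial of degree at most $2k$ is bounded by $1$ on the real unit ball, then its coefficients are bounded by $C^k$. This follows from Chebyshev's inequality for polynomials, applied in each variable on a cube. Let $F_{2k}$ be the Taylor polynomial of $F$ of degree $2k$. By scaling and Step 1, the maximum of $|F_{2k}|$ on the real ball $\{|\si|\le\de/2\}$ is at least $(\de/C)^k$. On that ball, $|F-F_{2k}|\le C\de^{2k+1}$. For large $\La$, it follows that
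\begin{equation}\label{abs}
\max_{|\si|\le\de/2}|F(\si)|\ge(\de/C)^k.
\end{equation}

{\it Step 3.} A lower bound for $F$.

Put $B=1+\si\cdot g$ and $\pt_*=\pt/\pt\si^{N+1}$. By \eqref{sphere},
\[
\Delta_\si B^m=2m(m-1)g_{N+1}B^{m-2},\qquad\si\cdot\nabla_\si\pt_*B^m=m(m-1)g_{N+1}(B-1)B^{m-2}.
\]
Since $\pt_*B^m=mg_{N+1}B^{m-1}$, integration in $x$ yields
\[
\Delta_\si F+2\si\cdot\nabla_\si\pt_*F-2(m-1)\pt_*F=0.
\]
This equation is uniformly elliptic for $|\si|\le1/4$, and it has no term of order zero. Let $M=\max_{|\si|\le\de}F$. Then $M-F$ is a nonnegative solution on $\{|\si|<\de\}$, with value $M$ at the origin. Harnack's inequality gives $0\le M-F\le CM$ on $\{|\si|\le\de/2\}$, with $C$ independent of $\de$. Together with \eqref{abs}, this proves that
\begin{equation}\label{support}
\max_{|\si|\le\de}(\Delta W(\si),\psi)\ge e^{-C\La^\theta\log\La}.
\end{equation}

{\it Step 4.} Convexity.

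Estimate \eqref{support} holds for every unit vector $\psi\in\E_\La$. By separation, the convex hull of the compact set $\{\mathsf P_\La\Delta W(\si):|\si|\le\de\}$ contains the closed ball of $\E_\La$ with center $0$ and radius $e^{-C\La^\theta\log\La}$. By Carath\'eodory's theorem, each point of this ball is a convex combination of at most $\dim\E_\La+1$ points of the set. Scaling and \eqref{sup} complete the proof.
\end{proof}

Fix a positive separable solution $\bar u=b(t)U$ on $[0,T]$, and fix $\gamma>0$ with $(1+2\gamma)\theta<1$. In the rest of this section, constants may depend on $b$ and $T$.

\begin{lemma}\label{step}
Let $\e>0$ be sufficiently small, $L=\log(1/\e)$ and $\tau=L^{-\gamma}$. Suppose that $[t_0,t_0+\tau]\subset[0,T]$ and $\|u(t_0)-\bar u(t_0)\|\le\e$. Then there is $h\in C_0^\infty((t_0,t_0+\tau);\R^{N+2})$ such that the solution of \eqref{eq} satisfies
\[
\|u(t_0+\tau)-\bar u(t_0+\tau)\|\le\e^{1+\frac1{10p}},\qquad\|h\|_{L^1}\le\frac1L.
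\]
\end{lemma}

\begin{proof}
{\it Step 1.} Construction of the control.

Let $y^0=u(t_0)-\bar u(t_0)$ and $\La=L^{1+2\gamma}$. Apply Lemma \ref{pulse} to $-\mathsf P_\La y^0$. By the choice of $\gamma$,
\[
\sum_i\tau_i\le\e_1:=\e\,e^{C\La^\theta\log\La}=\e^{1-o(1)}\qquad(\e\to0).
\]
Take consecutive intervals $I_1,\dots,I_n$, starting at $t_0$, with $\int_{I_i}b^m\,dt=\tau_i$. Consider the function equal to $\si_i$ on $I_i$ and to $0$ elsewhere. After a small translation and mollification, we obtain $\si\in C_0^\infty((t_0,t_0+C\e_1);\R^{N+2})$ with $|\si|\le\de$ and $\|\si'\|_{L^1}\le2n\de$, such that $f=b^m\Delta W(\si)$ satisfies
\begin{equation}\label{kill}
\Big\|\mathsf P_\La\Big(y^0+\int f\,dt\Big)\Big\|\le\e^2,\qquad\int\|f\|\,dt\le C\e_1.
\end{equation}
Set $h=(b\si)'$. Then $\|h\|_{L^1}\le C\La^p\de=C/\La\le1/L$.

{\it Step 2.} The nonlinear remainder.

Let $\wt u=bU(1+\si\cdot g)$, so that $\wt u\asymp U$. By \eqref{U},
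\[
\pt_t\wt u-\Delta\wt u^m=\sum_ih_i\chi_i-f.
\]
Put $y=u-\wt u$ and $z=u^m-\wt u^m$. Double integrals in this proof are over $\Om\times(t_0,t_0+\tau)$. By \eqref{quot} and \eqref{stab},
\begin{equation}\label{diss}
\iint\big(wy^2+|y|^{m+1}\big)\le C\e_1^2.
\end{equation}
Write $z=b^{m-1}wy+R$. Considering separately the cases $|y|\le\wt u/2$ and $|y|>\wt u/2$, we see that
\[
\wt u\,|z-m\wt u^{m-1}y|\le C\big(\wt u^{m-1}y^2+|y|^{m+1}\big).
\]
Moreover, $|m\wt u^{m-1}-b^{m-1}w|\le C|\si|w$, and $\int|\si|^2dt\le C\e_1$. Hence \eqref{diss} and the Cauchy--Schwarz inequality give
\begin{equation}\label{rem}
\iint|R|\,U\le C\e_1^{3/2}.
\end{equation}

{\it Step 3.} The linear part.

Let $\mathcal U(t,t')=\exp(-\A\int_{t'}^tb^{m-1})$, and put
\[
Y(t)=\mathcal U(t,t_0)y^0+\int_{t_0}^t\mathcal U(t,t')f(t')\,dt'.
\]
Let $t\in[t_0+\tau/2,t_0+\tau]$. Since $\e_1=o(\tau)$, the pulses end before $t_0+\tau/4$. For $t'$ in the support of $f$, the operator $(\mathcal U(t,t')-\mathcal U(t,t_0))\mathsf P_\La$ has norm at most $C\La\e_1$. Treating low and high frequencies separately, and using \eqref{kill} and $\La\tau=L^{1+\gamma}$, we obtain
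\begin{equation}\label{lin}
\|Y(t)\|\le\e^2+C\La\e_1^2+C\e_1e^{-c\La\tau}\le\e^{2-o(1)}.
\end{equation}

{\it Step 4.} Conclusion.

Let $\La'=\e^{-1/(4p)}$. By \eqref{mild} and \eqref{bessel}, for $\psi\in\E_{\La'}$,
\[
(y(t)-Y(t),\psi)=-\int_{t_0}^t\int_\Om R(t')\,\mathcal U(t,t')\psi\,dx\,dt'.
\]
Hence \eqref{sup} and \eqref{rem} give
\[
\|\mathsf P_{\La'}(y(t)-Y(t))\|\le C(\La')^p\e_1^{3/2}=\e^{5/4-o(1)}.
\]
By \eqref{diss}, there is $t_1\in[t_0+\tau/2,t_0+\tau]$ with $\int_\Om wy(t_1)^2\le C\e_1^2/\tau$. By \eqref{bessel},
\[
\|y(t_1)-\mathsf P_{\La'}y(t_1)\|\le C\e_1(\La'\tau)^{-1/2}=\e^{1+\frac1{8p}-o(1)}.
\]
With \eqref{lin}, these bounds give $\|y(t_1)\|\le\e^{1+1/(10p)}$. For $t\ge t_1$ we have $h=0$ and $y=u-\bar u$, so $\|y(t)\|$ does not increase.
\end{proof}

\begin{theorem}\label{local}
Let $m>1$ be a non-integer, let $T>0$, and let $\bar u=b(t)U$ be a positive separable solution on $[0,T]$. There are $\e_0\in(0,1)$ and $C>0$ with the following property. If $0<\e\le\e_0$ and $\|u^0-\bar u(0)\|\le\e$, then there is a control with
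\[
\|h\|_{L^1(0,T;\R^{N+2})}\le\frac C{\log(1/\e)}
\]
for which the solution of \eqref{eq} satisfies $u(T)=\bar u(T)$.
\end{theorem}

\begin{proof}
Set $L_j=(1+\frac1{10p})^j\log(1/\e)$, $T_0=0$ and $T_{j+1}=T_j+L_j^{-\gamma}$. If $\e_0$ is small, then $T_j$ increases to some $T_*<T$. Apply Lemma \ref{step} successively on the intervals $[T_j,T_{j+1}]$, and put $h=0$ after $T_*$. Then $\|h\|_{L^1}\le\sum_jL_j^{-1}\le C/\log(1/\e)$, so $u\in C([0,T];H)$. Since $\|u(T_j)-\bar u(T_j)\|\le e^{-L_j}$, we get $u(T_*)=\bar u(T_*)$. By uniqueness, $u(T)=\bar u(T)$.
\end{proof}

\begin{remark}
The alternation of control and dissipation is that of Lebeau and Robbiano \cite{LR}, as in \cite{YGZ}. A superlinear iteration toward a separable solution is used in \cite{ACU}. The pulses are needle variations, in the sense of Pontryagin, of the primitive of $h$. Lemma \ref{pulse} takes the place of the linear controllability that Proposition \ref{muntz} rules out.
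\end{remark}

\section{Global controllability}\label{S4}

In this section, we bring an arbitrary state into the neighborhood required by Theorem \ref{local}. We first do so with distributed controls, and then reproduce their effect with the actuators \eqref{act}. Until Section \ref{S4.4}, the exponent $m>1$ is arbitrary.

\subsection{Fast reachability}

Let $X$ be a linear subspace of $C_0^\infty(\Om)$, with closure $\overline X$ in $H$. We write $u^0\go_Xu^1$ if there are $\tau_n\to0$ and $f_n\in L^1(0,\tau_n;\overline X)$ such that the corresponding solutions of \eqref{gen}, with $Z=0$, satisfy $u_n(\tau_n)\to u^1$ in $H$. By \eqref{stab}, this relation is transitive, and the $f_n$ may be taken to be step functions with values in $X$.

\begin{lemma}\label{rel}
{\rm(i)} Weak convergence of $u_n(\tau_n)$ suffices in this definition. The set $\{u^1:u^0\go_Xu^1\}$ is weakly sequentially closed.

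{\rm(ii)} We have $u\go_Xu+v$ for all $u\in H$ and $v\in\overline X$.

{\rm(iii)} Let $X'\subset C_0^\infty(\Om)$ be a subspace such that $u\go_Xu+v$ for all $u\in H$ and $v\in X'$. Then $u^0\go_{X'}u^1$ implies $u^0\go_Xu^1$.
\end{lemma}

\begin{proof}
(i) Append a free evolution of length $t$. Let $n\to\infty$, using Lemma \ref{weak}, and then let $t\to0$. The closedness follows by a diagonal choice.

(ii) Use the control $v/\tau$ on $(0,\tau)$. By \eqref{stab} and \eqref{flux} with $\wt u=0$, the final state is bounded in $H$, and the nonlinear term in \eqref{mild} tends to zero in $L^1(\Om)$ as $\tau\to0$. So the final state converges weakly to $u+v$.

(iii) Let $u$ be the solution on $(0,\tau)$ for a step function $f$ with values in $X'$. Put $\Gamma(t)=\int_0^tf$ and $\Gamma_n(t)=\Gamma(\frac\tau n\lfloor\frac{nt}\tau\rfloor)$. Let $u_n$ start from $u^0$, have the same jumps as $\Gamma_n$, and evolve freely between them. Summing the energy identities shows that $u_n$ is bounded in $L^{m+1}(\Om\times(0,\tau))$. The function $(u-\Gamma)-(u_n-\Gamma_n)$ has no jumps, and its time derivative is $\Delta(u^m-u_n^m)$. By monotonicity,
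\[
\frac12\|u(\tau)-u_n(\tau)\|^2\le\int_0^\tau\!\!\int_\Om(u^m-u_n^m)(\Gamma-\Gamma_n)\le\frac Cn.
\]
By assumption, controls with values in $X$ reproduce each jump with arbitrarily small error, in arbitrarily small time. By \eqref{stab}, these errors do not grow. Thus $u(\tau)$ is a limit of states reached with such controls in time at most $2\tau$.
\end{proof}

\subsection{Oscillating self-similar solutions}

Self-similar solutions with sign changes were studied by Hulshof \cite{Hu}. We need estimates that are uniform in the number of oscillations. For $K\ge1$, consider
\begin{equation}\label{ode}
(F^m)'=J-\rho F,\qquad(\rho^{N-1}J)'=-K^2\rho^{N-1}F,
\end{equation}
where $F$ and $J$ are functions of $\rho>0$, and $F^m$ and $J$ are of class $C^1$.

\begin{lemma}\label{prof}
Let $0<\rho_0<1/2$. For every $K\ge1$, system \eqref{ode} has a solution on $[\rho_0,\infty)$ that vanishes for $\rho\ge1$ and has the following properties. First, $|F|\le C$. Second, for each $\rho_1\in(\rho_0,1)$ and all sufficiently large $K$,
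\[
\int_{\rho_0}^{\rho_1}|F|^{1-m}d\rho\le C(\rho_1).
\]
The constants do not depend on $K$.
\end{lemma}

\begin{proof}
{\it Step 1.} Existence.

The energy $E=\frac{J^2}{2K^2}+\frac m{m+1}|F|^{m+1}$ satisfies
\begin{equation}\label{En}
-E'=\frac{(N-1)J^2}{\rho K^2}+\rho F^2,\qquad0\le-E'\le C(1+E).
\end{equation}
Solve \eqref{ode} backward from $F(1)=\e\in(0,1)$ and $J(1)=0$, using Peano's theorem. By \eqref{En}, the solution exists on $[\rho_0,1]$, and $E\le C$ there.

Let $\de_K=2^{-N-1}K^{-2}$ and $\rho\in[1-\de_K,1]$. As long as $F$ is decreasing on $[\rho,1]$, the second equation gives $J(\rho)\le F(\rho)/4$, and the first then gives $(F^m)'(\rho)\le-F(\rho)/4$. By continuity, this holds on all of $[1-\de_K,1]$. Hence $F^{m-1}\ge\al(1-\rho)/4$ there. Let $\e\to0$, using the Arzel\`a--Ascoli theorem, and extend the limit by zero. With $\varkappa=\frac{m-1}{m+1}$, we obtain a solution such that $E\le C$ and
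\begin{equation}\label{seed}
E^\varkappa\ge cK^{-2}\quad\text{on }[\rho_0,1-\de_K].
\end{equation}

{\it Step 2.} A lower bound for the energy.

By \eqref{En}, we have $\int_\rho^1F^2\le CE(\rho)$, and hence $\int_\rho^1|F|^{m+1}\le CE(\rho)^{1+\varkappa}$. Also $|JF^m|\le CKE^{1+\varkappa/2}$. Integrate the identity
\[
(\rho^{N-1}JF^m)'=\rho^{N-1}\big(J^2-\rho FJ-K^2|F|^{m+1}\big)
\]
over $(\rho,1)$ to estimate $\int_\rho^1J^2$. For $\rho\le1-\de_K$, this and \eqref{seed} give
\[
I(\rho):=\int_\rho^1E\le CE\big(E^\varkappa+K^{-1}E^{\varkappa/2}+K^{-2}\big)\le CE^{1+\varkappa}=C(-I')^{1+\varkappa}.
\]
Since $I>0$ there, integration yields $E(\rho)\ge I(\rho)\ge c(1-\de_K-\rho)^{1+1/\varkappa}$. Thus $E\ge c(\rho_1)$ on $[\rho_0,\rho_1]$ for large $K$.

{\it Step 3.} The negative power.

By Step 2, the zeros of $F^m$ in $[\rho_0,\rho_1]$ are simple. Since $\al<1$, the function $|F|^{1-m}=|F^m|^{-\al}$ is integrable there, and $F$ is absolutely continuous. We have
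\[
m(\rho^{N-1}JF)'=\rho^{N-1}\big(|F|^{1-m}J(J-\rho F)-mK^2F^2\big)
\]
and, for large $K$,
\[
J(J-\rho F)\ge\tfrac12(J^2-F^2)\ge K^2\big(\tfrac12c(\rho_1)-|F|^{m+1}\big).
\]
Integrate over $(\rho_0,\rho_1)$ and use $|F|\le C$ and $|J|\le CK$. Division by $K^2$ gives the result.
\end{proof}

\subsection{Distributed controls}

For a ball $B\Subset\Om$, let $\Pi_B$ be the orthogonal projection of $H$ onto $\{u\in H:u=0\text{ in }B\}$. Its kernel is $\Delta H_0^1(B)$. This operator is Poincar\'e's balayage onto $\pt B$. We realize it by sending a large, brief solution through $B$, in the spirit of Coron's return method \cite{Co}.

\begin{lemma}\label{sweep}
Let $D\subset\Om$ be open, let $X=C_0^\infty(D)$, and let $B\Subset\Om$ be a ball with center in $D$. Then $u^0\go_X\Pi_Bu^0$ for every $u^0\in H$.
\end{lemma}

\begin{proof}
In this proof, we place the origin at the center of $B=B_R$. Fix $r>0$ with $\overline B_{2r}\subset D\cap B$.

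{\it Step 1.} A minimization problem.

By Lemma \ref{rel}, the set
\[
\mathcal M=\{u\in H:u^0\go_Xu,\ Gu=Gu^0\text{ a.e. in }\Om\setminus B\}
\]
is nonempty and weakly sequentially closed. Let $u_*\in\mathcal M$ have minimal norm. Since $u_*-u^0\in\Delta H_0^1(B)$, it suffices to prove that $u_*=0$ in $B$. For $\varphi\in C_0^\infty(B_{2r})$ and $t\in\R$, we have $u_*+t\Delta\varphi\in\mathcal M$. Minimality gives $u_*=0$ in $B_{2r}$.

{\it Step 2.} The reference solution.

Take $F$ from Lemma \ref{prof}, with $\rho_0=r/(4R)$. Define $\varrho(t)$ and $A(t)$ by
\[
A=K^{-\frac1{m-1}}(R/\varrho)^{K^2+N},\qquad\varrho\varrho'=A^{m-1},\qquad\varrho(0)=r.
\]
The function $\varrho$ reaches $R$ at the time
\[
\tau_K=\int_r^RA^{1-m}\varrho\,d\varrho\le\frac{R^2}{(m-1)K}.
\]
By \eqref{ode}, the function $P(x,t)=A(t)F(|x|/\varrho(t))$ satisfies $\pt_tP=\Delta P^m$ in the sense of distributions for $|x|>r/4$ and $0<t<\tau_K$. Let $\wt u=\zeta P$, where $\zeta\ge0$ is smooth, vanishes on $B_{r/2}$, and equals $1$ outside $B_r$. Then $\wt u$ is a mild solution with source
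\[
f_K=\zeta\Delta P^m-\Delta(\zeta^mP^m)\in L^\infty(0,\tau_K;H).
\]
Both $f_K(t)$ and $\wt u(0)$ are supported in $\overline B_r$, so they belong to $\overline X$. Moreover, $\wt u$ vanishes outside $B$, and
\begin{equation}\label{clock}
|\wt u(\tau_K)|\le CK^{-\frac1{m-1}},\qquad\int_0^{\tau_K}\!\!\int_\Om|\wt u|^{m-1}\le C\int_r^R\varrho\,d\varrho\le C.
\end{equation}

{\it Step 3.} The dissipation tends to zero.

Let $u$ be the solution with source $f_K$ and initial state $u_*+\wt u(0)$. Put $y=u-\wt u$, $z=u^m-\wt u^m$ and $\mathcal D_K=\int_0^{\tau_K}\!\int_\Om zy$. Then
\begin{equation}\label{bal}
\|y(\tau_K)\|^2+2\mathcal D_K=\|u_*\|^2,\qquad Gy(t)=Gu_*-\int_0^tz.
\end{equation}
Along a sequence $K\to\infty$, we have $y(\tau_K)\rightharpoonup u_{**}$. By \eqref{clock} and Lemma \ref{rel}, $u_*\go_Xu_{**}$. Outside $B$ we have $z=y^m$, so H\"older's inequality gives
\[
\int_0^{\tau_K}\!\!\int_{\Om\setminus B}|z|\le C\tau_K^{1/(m+1)}\to0.
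\]
Hence $u_{**}\in\mathcal M$ and $\|u_{**}\|\ge\|u_*\|$. By \eqref{bal}, $\mathcal D_K\to0$. By \eqref{flux} and \eqref{clock}, also $\int_0^{\tau_K}\!\int_\Om|z|\to0$.

{\it Step 4.} Conclusion.

Let $\varphi\in C_0^\infty(\{r<|x|<R_1\})$, where $R_1<R_2<R$. By Step 3, $\langle y(t),\varphi\rangle\to\langle u_*,\varphi\rangle$ uniformly for $t\in[0,\tau_K]$. When $\varrho(t)\ge R_2$, Lemma \ref{prof} with $\rho_1=R_1/R_2$ and \eqref{quot} give
\[
\langle y(t),\varphi\rangle^2\le C\int_\Om|\wt u|^{m-1}y^2\int_{\operatorname{supp}\varphi}|\wt u|^{1-m}\le CA^{1-m}\int_\Om zy.
\]
Multiply by $A^{m-1}dt=\varrho\,d\varrho$ and integrate. We obtain $\int_{R_2}^R\langle y,\varphi\rangle^2\varrho\,d\varrho\le C\mathcal D_K\to0$. Therefore $\langle u_*,\varphi\rangle=0$. Together with Step 1, this shows that $u_*=0$ in $B$.
\end{proof}

\begin{proposition}\label{dist}
Let $D\subset\Om$ be a nonempty open set, and let $X=C_0^\infty(D)$. Then $u^0\go_Xu^1$ for all $u^0,u^1\in H$.
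\end{proposition}

\begin{proof}
Let $B_R\Subset\Om$ have its center in $D$. For $0<r\le R$, let $B_r$ be the concentric ball of radius $r$, and let $H_r$ be the space of elements of $H$ supported in $\pt B_r$.

{\it Step 1.} If $u=0$ in $B_r$ and $v\in H_r$, then $u\go_Xu+v$.

For $\varphi\in C_0^\infty(D\cap B_r)$, Lemmas \ref{rel}(ii) and \ref{sweep} give $u\go_Xu+\Pi_{B_r}\varphi$, and $\Pi_{B_r}\varphi\in H_r$. It remains to check that these elements are dense in $H_r$. If $v\in H_r$ is orthogonal to all of them, then $Gv=0$ in $D\cap B_r$. Since $Gv$ is harmonic in $B_r$, it vanishes in $B_r$. Thus $Gv\in H_0^1(\Om\setminus\overline B_r)$, and $\|v\|^2=\langle v,Gv\rangle=0$.

{\it Step 2.} We have $u\go_Xu+\varphi$ for all $u\in H$ and $\varphi\in C_0^\infty(B_R)$.

First pass from $u$ to $\Pi_{B_R}u$. Then apply Step 1 on finitely many spheres, in decreasing order of the radii. This gives $u\go_X\Pi_{B_R}u+v$ for every $v$ in the closed linear span of the spaces $H_r$. If $v'$ is orthogonal to this span, then $Gv'$ has zero trace on each of the spheres, so $Gv'\in H_0^1(\Om\setminus\overline B_R)$. The span therefore contains every element of $H$ supported in $\overline B_R$. We take $v=\varphi+u-\Pi_{B_R}u$.

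{\it Step 3.} Propagation.

Let $D_*$ be the union of all open sets $D'\subset\Om$ such that $u\go_Xu+\varphi$ for all $u\in H$ and $\varphi\in C_0^\infty(D')$. It contains $D$. A partition of unity shows that $D_*$ itself has this property. By Step 2, applied to $D_*$, and Lemma \ref{rel}(iii), the set $D_*$ contains every ball $B\Subset\Om$ with center in $D_*$. Hence $D_*$ is relatively closed in $\Om$, and $D_*=\Om$. Since $C_0^\infty(\Om)$ is dense in $H$, the proof is complete.
\end{proof}

\subsection{Controllability}\label{S4.4}

Step 1 of the next proof is a saturation argument as in \cite{AS,GHM}. Step 2 is the usual density argument for non-polynomial ridge functions \cite{LLPS}.

\begin{theorem}\label{approx}
Let $m>1$ be a non-integer, and let the $\chi_i$ be given by \eqref{act}. For every $T>0$ and $u^0\in H$, the final states $u(T)$ of \eqref{eq} obtained with step functions $h$ are dense in $L^{m+1}(\Om)$, and hence in $H$.
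\end{theorem}

\begin{proof}
Let $X_0=\operatorname{span}\{\chi_0,\dots,\chi_{N+1}\}$. For $\nu\in\R^N$ with $|\nu|<1$, put $v_\nu=U\kappa(1+\nu\cdot x)\in X_0$. Let $\mathcal Z\subset C_0^\infty(\om)$ be the linear span of the functions $v_\nu^m$, and let $X_1=X_0+\Delta\mathcal Z$.

{\it Step 1.} The relation $u^0\go_{X_1}u^1$ implies $u^0\go_{X_0}u^1$.

Let $v$ be a real multiple of some $v_\nu$, let $u\in H$, and let $\la$ be large. Compare $S(t)(u+\la v)$ on $(0,\la^{-m})$ with $\wt u=\la v$, which is a stationary solution with source $-\la^m\Delta v^m$. By \eqref{stab}, their difference $y$ is bounded in $H$. By \eqref{flux}, $\iint|z|\to0$ as $\la\to\infty$. Hence \eqref{mild} gives
\[
S(\la^{-m})(u+\la v)-\la v\rightharpoonup u+\Delta v^m.
\]
By Lemma \ref{rel}(i) and (ii), $u\go_{X_0}u+\Delta v^m$. Transitivity and Lemma \ref{rel}(iii) prove the claim.

{\it Step 2.} The closure of $\mathcal Z$ in $L^q(\Om)$ contains $L^q(\om_0)$.

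Let $\psi\in L^{m+1}(\Om)$ annihilate $\mathcal Z$. Differentiate $\int_\Om\psi v_\nu^m=0$ at $\nu=0$ to all orders. Since $m$ is not an integer, all moments of the compactly supported function $\psi U^m\kappa^m$ vanish. Hence $\psi=0$ in $\om_0$, and the Hahn--Banach theorem applies.

{\it Step 3.} A control that makes the solution forget its initial state.

Fix $\e>0$. The function $u_\la=(\la G\chi_0)^{1/m}$ is a stationary solution with source $\la\chi_0$. By Hopf's lemma, $u_\la^{m-1}\ge c\la^\al w$. For any solution $u$ with the same source, \eqref{energy}, \eqref{quot} and \eqref{bessel} give
\[
\frac d{dt}\|u-u_\la\|^2\le-c\|u-u_\la\|^{m+1}-c\la^\al\|u-u_\la\|^2.
\]
Using the first term on $(0,\e/2)$ and the second on $(\e/2,\e)$, we get
\[
\|u(\e)-u_\la\|\le C\e^{-1/(m-1)}e^{-c\la^\al\e}.
\]
Fix $\la$ so that the right-hand side is at most $\e$. This choice does not depend on $u(0)$.

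{\it Step 4.} We have $u^0\go_{X_1}u^1$ for all $u^0,u^1\in H$.

By Proposition \ref{dist}, there are $\tau\le2\e$ and a step function $f$ on $(\e,\tau)$, with values in $C_0^\infty(\om_0)$, that steers $u_\la$ to within $\e$ of $u^1$. Extend $f$ by zero to $(0,\e)$, and put
\[
f_0=\la\chi_0\mathbf 1_{(0,\e)}(t),\qquad\Gamma(t)=\int_t^\tau f.
\]
Let $v$ be the solution with source $f_0+f$ and initial state $u^0-\Gamma(0)$. By Step 3, $\|v(\tau)-u^1\|\le2\e$. The function $\wt u=v+\Gamma$ satisfies $\wt u(0)=u^0$, $\wt u(\tau)=v(\tau)$ and
\[
\pt_t\wt u-\Delta\wt u^m=f_0+\Delta\wt Z,\qquad\wt Z=v^m-\wt u^m.
\]
Here $\wt Z$ belongs to $L^q$ and vanishes outside $\om_0\times(0,\tau)$. By Step 2, it can be approximated in $L^q$ by step functions $Z$ with values in $\mathcal Z$. The control $f_0+\Delta Z$ takes its values in $X_1$. By \eqref{energy}, \eqref{quot} and Young's inequality, the corresponding solution starting from $u^0$ satisfies
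\[
\|u(\tau)-\wt u(\tau)\|^2\le C\int_0^\tau\!\!\int_\Om|Z-\wt Z|^q.
\]
Since $\e$ is arbitrary, the claim follows.

{\it Step 5.} Conclusion.

Let $u^1\in H$, and let $\e$ be small. Leave the equation uncontrolled until $T-\e$. By Steps 1 and 4, we can then come within $\e$ of $u^1$ before time $T$. Use no control afterwards. Since $S(t)u^1\to u^1$ as $t\to0$, this proves density in $H$ at every time $T>0$.

Finally, let $u^1\in L^{m+1}(\Om)$. Come within $\e$ of $u^1$ in $H$ at time $T-\e$, and then use no control. As $\e\to0$, we have $u(T)\to u^1$ in $H$, and \eqref{evi} gives $\limsup\|u(T)\|_{L^{m+1}}\le\|u^1\|_{L^{m+1}}$. By uniform convexity, $u(T)\to u^1$ in $L^{m+1}(\Om)$.
\end{proof}

\begin{theorem}\label{main}
Let $\Om\subset\R^N$ be a bounded connected open set with smooth boundary, let $\om\subset\Om$ be open and nonempty, and let $m>1$ be a non-integer. Let $U$ be the positive solution of \eqref{U}, and let $\chi_0,\dots,\chi_{N+1}\in C_0^\infty(\om)$ be given by \eqref{act}. For every $T>0$, every $u^0\in H^{-1}(\Om)$ and every real $b_1\ne0$, there is $h\in L^1(0,T;\R^{N+2})$ such that the mild solution of \eqref{eq} satisfies
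\[
u(T)=b_1U.
\]
\end{theorem}

\begin{proof}
The equation is odd in $(u,h)$, so we may assume that $b_1>0$. Choose $T_0\in(0,T)$ so small that the solution of $b'=-b^m$, $b(T)=b_1$, exists on $[T-T_0,T]$. Let $\e_0$ be given by Theorem \ref{local} for $\bar u=bU$ on this interval. By Theorem \ref{approx}, we can steer $u^0$ to within $\e_0$ of $\bar u(T-T_0)$ in $H$ at time $T-T_0$. Theorem \ref{local} then gives $u(T)=\bar u(T)$.
\end{proof}

\begin{remark}
We do not know whether the three restrictions in Theorem \ref{main} can be removed. If $m$ is an integer, the functions $W(\si)$ span a finite-dimensional space, and Lemma \ref{pulse} fails. If the target is not separable, the quotients $\chi_i/\bar u(t)$ need not satisfy a relation like \eqref{sphere}. Finally, the pulses have summable total variation but very short duration, so the construction gives no bound for $h$ in $L^r$ with $r>1$.
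\end{remark}

\end{document}
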